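# Swapping Adjacent I.I.D. Inputs to Attain the Information Bound in Single-Run Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The averaged PARMSR (perturbation analysis Robbins–Monro single run) algorithm is known to have the best limit covariance available to a Robbins–Monro scheme with its gradient estimator. We ask what is best among all procedures that observe $N$ inputs of the system. The dynamics are known and the inputs are i.i.d. with an unknown law. We assume moment, forgetting and continuity conditions, and a nondegenerate interior optimizer about which the mean gradient is strongly monotone.

The PARMSR covariance is then the Hájek–Le Cam bound for an observer who cannot exclude serial dependence of the inputs. When independence is known, it can exceed the bound by an arbitrarily large factor. Our main result is that changing the order of the inputs closes this gap. We give an on-line rule, using no knowledge of the system or of the input law, that makes on average $O(\omega_N\sqrt N)$ disjoint adjacent swaps among the first $N$ inputs, where $\omega_N\to\infty$ as slowly as desired. On the reordered stream, the unmodified algorithm attains the bound in one pass, for every fixed update period. No rule that alters only $O(\sqrt N)$ inputs does this for all such systems and input laws.

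**Key words.** perturbation analysis, stochastic approximation, semiparametric efficiency, trace-driven simulation, on-line balancing, queueing theory.

## 1 Introduction

A discrete-time system with a control parameter $\theta$ incurs a cost $J_i(\theta)$ at step $i$. The goal is to locate, from one run, the minimizer $\theta^0$ of

$$\overline J(\theta)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\mathsf E[J_i(\theta)].\tag{1.1}$$

The PARMSR algorithm [4, 17] collects a perturbation analysis (PA) estimate $f_{k+1}$ of the gradient during $L$ steps. It then moves the parameter, without restarting the system. With averaging [15] and projection on a feasible set $D$, it reads

$$\theta_{k+1}=\Pi_D(\theta_k-a_kf_{k+1}),\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k.\tag{1.2}$$

Let $N=nL$ be the total number of steps observed. For regenerative systems, Tang, L'Ecuyer and Chen [18] proved that $\sqrt N(\bar\theta_n-\theta^0)$ is asymptotically $\mathcal N(0,S^*)$. The matrix $S^*$ is the same for every $L$ and for updating once per cycle. They call this asymptotic efficiency, with the explicit qualification that the gradient estimator is given. Later work has added finite-time bounds and a functional central limit theorem [3, 12].

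This leaves open how accurately $\theta^0$ can be determined from $N$ steps by any method, and whether a single run can reach that accuracy. We answer both questions in the usual setting of PA. The dynamics are known, and the i.i.d. inputs (service requirements, interarrival times, demands) are observed but have an unknown law. Two cases must be distinguished.

- (D) The observer cannot exclude serial dependence of the inputs.
- (I) The observer knows that the inputs are i.i.d.

Under conditions (A1)–(A4) below, $S^*$ is the information bound in case (D). In case (I) the bound is a matrix $S^\circ\preceq S^*$. The two differ in the single-server queue of Example 2.1, and their ratio is unbounded in Example 2.2.

To reach $S^\circ$, we quantize the inputs into letters and count the short words passed to the algorithm so far. Inputs are taken two at a time. *If the word about to be completed has occurred more often than the word with its last two letters exchanged, we swap the two inputs with a small probability.* Our main results are as follows.

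1. Under (A1)–(A4), algorithm (1.2) run on the reordered stream attains $S^\circ$ (Theorem 4.1). Each input is used once and moves by at most one position. The budget need not be known. The limit is the same for all gradient estimators that satisfy the conditions and remain consistent near the true input law (Corollary 4.1).
2. The effect is not specific to stochastic approximation. Suppose that the error of a procedure is asymptotically a sum of stationary square-integrable martingale differences. With a known budget and $\omega_N$ growing slowly enough, the rule removes all of that error except its projection on sums of functions of single inputs (Theorem 3.1).
3. An expected number $O(\omega_N\sqrt N)$ of swaps suffices, however slowly $\omega_N\to\infty$. For uniform inputs, no modification of $O(\sqrt N)$ of them works for all systems, even off-line (Theorem 5.1).

The distinction between (D) and (I) is known for the estimation of a fixed stationary expectation. Time averages are efficient for a Markov chain with a completely unknown kernel [9]. With independent innovations they can be improved by U-statistics of increasing order, as Schick and Wefelmeyer [16] showed for linear processes. Pitts [14] studied the plug-in estimator for the $GI/G/1$ queue. The closest work is that of Fan and Glynn [6], who derive influence functions for general stochastic recursions and give conditions for the plug-in estimator to be efficient. Our lower bound is the analogue for an optimizer, and its proof is of a standard kind. The efficient estimators in these works use the stored sample, and in general are evaluated by resampling it. What is new here is that one pass over one nearly unchanged ordering suffices, and that the same ordering serves every system in the class.

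Correcting imbalance by a small random bias goes back to Efron [5]. Our linear feedback is close in spirit to the self-balancing walk [1], to gradient balancing for finite sums [13], and to stochastic approximation driven by self-repellent walks with a prescribed target law [11]. Calvin and Nakayama [2] reduce variance by averaging over permutations of path segments. In our problem the input law is unknown, the system has memory, and the rule never sees a gradient.

Section 2 derives the two bounds and characterizes their gap. Section 3 defines and analyzes the rule for a known budget. Section 4 treats the PARMSR algorithm with an unknown budget. Section 5 shows that the number of swaps cannot be reduced.

## 2 The Information Bound for Single-Run Optimization

### 2.1 Model and Conditions

The inputs $U_n=(U_n^1,\dots,U_n^q)$ are i.i.d. with law $P=P_1\otimes\dots\otimes P_q$ on a product of $q$ Euclidean spaces. The components are streams known to be independent of one another, and $q=1$ is allowed. For the analysis, we extend the sequence to all $n\in\mathbb Z$. Below, $C$ and $c$ are positive constants that may change from line to line, and a prime denotes transposition.

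Let $D$ be a compact convex subset of a Euclidean space. Given a parameter path $\vartheta=(\vartheta_n)$ in $D$ and an input sequence $v=(v_n)$, the state and the gradient estimate are

$$Z_n=\Phi(Z_{n-1},\vartheta_n,v_n),\qquad Z_0=z_0,\qquad Y_n(\vartheta;v)=H(Z_n),\tag{2.1}$$

where $\Phi$ and $H$ are Borel maps. The state includes the derivatives propagated by PA. We write $Y_{n,r}(\vartheta;v)$ for the estimate at time $n$ when the state is set to $z_0$ at time $n-r$. A constant parameter path is denoted by its value.

The *algorithm driven by $v$* is (1.2), with the nearest-point projection, a fixed $\theta_0\in D$, and

$$\vartheta_n=\theta_k\quad(kL<n\le(k+1)L),\qquad f_{k+1}=\frac1L\sum_{n=kL+1}^{(k+1)L}Y_n(\vartheta;v).\tag{2.2}$$

Call a random sequence $V$ *$(\epsilon_n)$-close* if, given $V_1,\dots,V_{n-1}$, each $V_n$ has a density with respect to $P$ with values in $[1-\epsilon_n,1+\epsilon_n]$. Our conditions are the following.

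**(A1).** There are constants $p>8$, $\epsilon^*>0$ and $C$ such that, for every $\epsilon^*$-close $V$ and all $1\le r\le n$,

$$\mathsf E\sup_\vartheta|Y_n(\vartheta;V)|^p\le C,\qquad \mathsf E\sup_\vartheta|Y_n(\vartheta;V)-Y_{n,r}(\vartheta;V)|^2\le Cr^{-2p}.$$

**(A2).** There is $\gamma\in(1/2,1]$ such that $\mathsf E[\Omega+\Omega^2]\le C\delta^\gamma$ for all $n\ge1$, $\theta\in D$ and $\delta>0$, where

$$\Omega=\sup\{|Y_n(\vartheta;U)-Y_n(\theta;U)|:\ \max\nolimits_i|\vartheta_i-\theta|\le\delta\}.$$

**(A3).** Let $f(\theta)=\lim_n\mathsf EY_n(\theta;U)$, which exists by (A1). There are an interior point $\theta^0$ of $D$, a constant $\mu>0$ and a matrix $M$ such that, on $D$,

$$f(\theta)'(\theta-\theta^0)\ge\mu|\theta-\theta^0|^2,\qquad |f(\theta)-M(\theta-\theta^0)|\le C|\theta-\theta^0|^2.$$

**(A4).** $a_k=a(k+1)^{-\nu}$, where $a>0$, $\nu+1/p<1$ and $\lambda:=\gamma(\nu-3/p)>1/2$.

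Our estimand is the zero $\theta^0$ of $f$. When PA is consistent [7], $f=\nabla\overline J$ and $\theta^0$ is the optimizer. Condition (A3) makes $M$ invertible.

Condition (A1) says that the gradient estimate forgets its distant past, and continues to do so under a small change of the input law. It replaces the regeneration and domination hypotheses of [18]. Condition (A2) plays the role of their conditions on the sensitivity of a cycle to the parameter. We need no regeneration, but our monotonicity requirement is stronger than their Lyapunov condition.

### 2.2 Lower Bounds for Cases (D) and (I)

For a function $h$ of $(\dots,u_{-1},u_0)$, write $h_n(v)=h(\dots,v_{n-1},v_n)$ and $h_n=h_n(U)$. We say that $h$ has *memory $r$* if it depends only on its last $r$ arguments. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ always refer to $L^2$ of the i.i.d. law. Let $\mathcal F_n=\sigma(U_i,\ i\le n)$ and

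$$\mathcal H=\{e\in L^2:\ \mathsf E[e_0|\mathcal F_{-1}]=0\},\qquad \mathcal H_1=\Big\{\sum_{j=1}^q\phi_j(u_0^j):\ \phi_j\in L^2(P_j),\ \int\phi_j\,dP_j=0\Big\}.$$

Vector-valued functions are treated componentwise.

We use Gordin's decomposition [8]. If $h$ is centered and $\zeta=\sum_{n\ge1}\mathsf E[h_n|\mathcal F_0]$ converges absolutely in $L^2$, then

$$h_n=\widehat h_n+\zeta_{n-1}-\zeta_n,\qquad \widehat h=\sum_{n\ge0}\big(\mathsf E[h_n|\mathcal F_0]-\mathsf E[h_n|\mathcal F_{-1}]\big)\in\mathcal H,\tag{2.3}$$

$$\langle\widehat h,e\rangle=\sum_{n\ge0}\mathsf E[h_ne_0]\qquad(e\in\mathcal H).\tag{2.4}$$

If $h$ has memory $r$, so do $\widehat h$ and $\zeta$, and $\|\zeta\|\le r\|h\|$.

Let $y^r$ be $Y_{0,r}(\theta^0;U)$ minus its mean. By (A1), $y^r$ has a limit $g$ with $\|g-y^r\|\le Cr^{-p}$. Hence $\|\mathsf E[g_n|\mathcal F_0]\|\le Cn^{-p}$. Put $d=\widehat g$ and $d^r=\widehat{y^r}$. Splitting the series in (2.3) at $n=r$ gives

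$$\|d-d^r\|\le Cr^{1-p}.\tag{2.5}$$

Let $\psi(u)=\sum_j\mathsf E[d_0\,|\,U_0^j=u^j]$ be the projection of $d$ on $\mathcal H_1$, and define

$$S^*=M^{-1}\mathsf E[dd'](M^{-1})',\qquad S^\circ=M^{-1}\mathsf E[\psi\psi'](M^{-1})'.\tag{2.6}$$

Here $\mathsf E[dd']$ is the long-run covariance of the gradient estimates at $\theta^0$. Thus $S^*$ is the matrix of [18].

The two cases correspond to two spaces of perturbations $\phi$ of the input law.

- In case (I), $\phi=\sum_j\phi_j\in\mathcal H_1$ is bounded. The perturbed inputs are i.i.d. with density $\prod_j(1+t\phi_j)$.
- In case (D), $\phi\in\mathcal H$ is bounded and has some finite memory $s$. The $n$th perturbed input has conditional density $1+t\phi_n$ for $n\ge s$, and density $1$ for $n<s$.

These spaces are dense in $\mathcal H_1$ and $\mathcal H$, respectively. Write $\mathsf E^{t\phi}$ for the perturbed expectation. For small $t\ge0$, the limit $f^{t\phi}(\theta)=\lim_n\mathsf E^{t\phi}Y_n(\theta;U)$ exists by (A1), because the chain of the last $s$ inputs satisfies Doeblin's condition.

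**Theorem 2.1** *Assume (A1)–(A3). For small $t$, the function $f^{t\phi}$ has a zero in $D$, and any such zero satisfies*

$$\theta^{t\phi}=\theta^0-tM^{-1}\langle d,\phi\rangle+o(t).\tag{2.7}$$

*Let $G\sim\mathcal N(0,S^\circ)$ in case (I), and $G\sim\mathcal N(0,S^*)$ in case (D). For all possibly randomized estimators $\hat\theta_N$ based on $U_1,\dots,U_N$, and every continuous, symmetric, quasiconvex loss $\mathcal L\ge0$,*

$$\sup_{I\text{ finite}}\ \liminf_{N\to\infty}\ \max_{\phi\in I}\ \mathsf E^{\phi/\sqrt N}\mathcal L\big(\sqrt N(\hat\theta_N-\theta^{\phi/\sqrt N})\big)\ \ge\ \mathsf E\mathcal L(G).\tag{2.8}$$

*In case (I), suppose that*

$$\sqrt N(\hat\theta_N-\theta^0)=-\frac{M^{-1}}{\sqrt N}\sum_{n=1}^N\psi(U_n)+o_P(1).\tag{2.9}$$

*Then the normalized error in (2.8) converges in law to $G$ for every $\phi$, so equality holds for bounded losses. The same is true in case (D) with $d_n$ in place of $\psi(U_n)$.*

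We call an estimator with this expansion *efficient* for the corresponding case. Any adaptive scheme that runs the system for $N$ steps is a randomized function of $U_1,\dots,U_N$, so (2.8) applies to it.

**Proof.** Take $r=\lceil t^{-1/4}\rceil$, and $s=1$ in case (I). Given the inputs up to time $n-r-s$, the next $r+s$ inputs have density $1+t\sum_i\phi_i+O(t^2r^2)$. Under the i.i.d. law, the terms with $i\le n-r$ are conditionally centered and independent of $Y_{n,r}$. By (A1), uniformly in $\theta$,

$$f^{t\phi}(\theta)=f(\theta)+t\,\mathsf E\Big[Y_{0,r}(\theta;U)\sum_{i=1-r}^0\phi_i\Big]+O(t^{3/2}).\tag{2.10}$$

In particular, $\sup_D|f^{t\phi}-f|=O(t^{3/4})$. The function $f^{t\phi}$ is continuous by (A1) and (A2). By (A3) and Brouwer's theorem it has a zero, and every zero is within $O(t^{3/4})$ of $\theta^0$.

By (A2) and (2.4), the expectation in (2.10) at such a zero equals $\langle d^r,\phi\rangle+O(rt^{3\gamma/4})$. This tends to $\langle d,\phi\rangle$, and (2.7) follows from (A3).

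In both cases the log-likelihood ratio of $N$ inputs at $t=N^{-1/2}$ is

$$N^{-1/2}\sum_{n\le N}\phi_n-\tfrac12\|\phi\|^2+o_P(1).$$

By the martingale central limit theorem [10], the leading terms are jointly asymptotically normal with covariance $\langle\cdot,\cdot\rangle$. For such experiments, the minimax theorem [19, Theorem 3.11.5] states the following. If $\sqrt N(\theta^{\phi/\sqrt N}-\theta^0)\to\langle\chi,\phi\rangle$, with the components of $\chi$ in the closure of the space of perturbations, then (2.8) holds with $G\sim\mathcal N(0,\mathsf E\chi\chi')$.

By (2.7), $\chi=-M^{-1}\psi$ in case (I), and $\chi=-M^{-1}d$ in case (D). The last assertions follow from Le Cam's third lemma. □

### 2.3 The Gap Between the Two Bounds

For each stream, fix finite Borel partitions of its space, indexed by a *level* $\ell\ge2$. They have at least two cells, become finer as $\ell$ grows, and together generate the Borel sets. The *letter* of an input is the $q$-tuple of its cells, and $\mathcal A_\ell$ is the set of letters. A *word* is an element of $\mathcal A_\ell^\ell$.

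Let $W$ be the word formed by the last $\ell$ inputs. Let $\tau_j$ exchange the $j$th components of the last two inputs, or of the last two letters of a word. Define

$$A^{w,j}=I\{W=w\}-I\{W=\tau_jw\}.\tag{2.11}$$

There are $m_\ell=q|\mathcal A_\ell|^\ell$ such functions at level $\ell$. Since $\tau_j$ preserves $P\otimes P$, each of them satisfies $\mathsf E[A_0|\mathcal F_{-2}]=0$, whatever $P$ is. Therefore

$$\widehat A=A_0-\mathsf E[A_0|\mathcal F_{-1}]+\mathsf E[A_1|\mathcal F_0],\qquad \langle\widehat A,e\rangle=\mathsf E[A_0(e_{-1}+e_0)]\quad(e\in\mathcal H).\tag{2.12}$$

The next lemma is the reason that adjacent swaps suffice.

**Lemma 2.1** *For $e\in\mathcal H$, the following are equivalent:*

*(a) $e\in\mathcal H_1$;*

*(b) $e_{-1}+e_0$ is a.s. invariant under every $\tau_j$;*

*(c) $e$ is orthogonal to every $\widehat A^{w,j}$, at every level.*

*Consequently, the $\widehat A^{w,j}$ span a dense subspace of the orthogonal complement of $\mathcal H_1$ in $\mathcal H$.*

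**Proof.** Put $X=e_{-1}+e_0$. By (2.12),

$$\langle\widehat A^{w,j},e\rangle=\mathsf E[(X-X\circ\tau_j)I\{W=w\}].$$

The word indicators span a dense subspace of $L^2$, so (b) and (c) are equivalent. Clearly (a) implies (b).

Assume (b), and denote by $x$ the inputs up to time $-2$. Composing all the $\tau_j$ gives, almost everywhere,

$$e(x,u)+e(x,u,v)=e(x,v)+e(x,v,u).$$

Integrating over $u$ and using $e\in\mathcal H$, we get $\int e(x,u,v)P(du)=e(x,v)$. The left side is a conditional expectation of $e$, and the right side has the same norm as $e$. Hence $e(x,u,v)=e(x,v)$ a.e.

By iteration, $e(x,u_1,\dots,u_s,v)=e(x,v)$ a.e. for all $s$. Integrating over $x$ shows that the conditional expectation of $e$ given the last $s+1$ inputs depends only on the last one. Letting $s\to\infty$, we conclude that $e$ is a function of $u_0$ alone.

Finally, $e(u)+e(v)$ is invariant under $\tau_j$. Integrating this identity over $v$ shows that $e-\mathsf E[e|u^j]$ does not depend on $u^j$. Thus $e-\sum_j\mathsf E[e|u^j]$ depends on no component, and so it vanishes. □

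It follows that $S^*=S^\circ$ exactly when $d_{-1}+d_0$ is invariant under all swaps.

**Example 2.1 (the $GI/G/1$ queue).** Let $U_n=(\xi_n,\alpha_n)$ consist of a service requirement and an independent interarrival time. Assume that both have all moments and that $\alpha_n$ has a bounded density. Let $D=[\theta_-,\theta_+]\subset(0,\infty)$ with $\theta_+\mathsf E\xi_1<\mathsf E\alpha_1$. The cost is the waiting time $Q_n$ plus a smooth function $C_0(\theta)$. Starting from an empty system, and writing dots for derivatives,

$$Q_n=(Q_{n-1}+\vartheta_n\xi_n-\alpha_n)^+,\quad \dot Q_n=(\dot Q_{n-1}+\xi_n)I\{Q_n>0\},\quad Y_n=\dot Q_n+\dot C_0(\vartheta_n).$$

Then $\dot Q_n$ is the sum of the last $s^*$ requirements, where $s^*$ is the smallest maximizer over $0\le s\le n$ of $\sum_{i=n-s+1}^n(\vartheta_i\xi_i-\alpha_i)$. For every parameter path, $s^*\le\bar s$, where $\bar s$ is the largest $s$ for which this sum is nonnegative at $\theta_+$.

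For small $\epsilon^*$, the increments at $\theta_+$ of an $\epsilon^*$-close sequence have conditional means below a negative constant and bounded conditional moments. Burkholder's inequality gives $\Pr\{\bar s>r\}\le C_kr^{-k}$ for every $k$. Since $Y_n=Y_{n,r}$ when $\bar s\le r$, (A1) holds for every $p$.

On $\{\bar s\le r\}$, a parameter change of size $\delta$ can alter $s^*$ only if two of the first $r+1$ sums are within $\delta$ times the total of the last $r$ requirements. Conditioning on the requirements bounds this probability by $Cr^3\delta$. Taking $r$ to be a small power of $1/\delta$ and using Hölder's inequality proves (A2) for every $\gamma<1$.

Condition (A3) concerns $\overline J$ itself. For example, it follows from the Pollaczek–Khinchine formula when arrivals are Poisson, $C_0$ is convex and the minimizer is interior.

In the stationary system at $\theta^0$, the term $\zeta_n$ of (2.3) is a function of $(Q_n,\dot Q_n)$, and $d_1+d_2=g_1+g_2+\zeta_2-\zeta_0$. Consider the event

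$$\{\theta^0\xi_1>\alpha_1,\ \theta^0\xi_2>\alpha_2,\ \xi_1\ne\xi_2\}.$$

On it, exchanging $U_1$ and $U_2$ preserves $(Q_2,\dot Q_2)$ and changes $g_1$ by $\xi_2-\xi_1$. Thus $S^*>S^\circ$ whenever this event has positive probability.

**Example 2.2 (an unbounded gap).** Let $X_n=\vartheta_nX_{n-1}+U_n$, with standard normal inputs and $D$ a compact interval in $(0,1)$. The cost is $X_n^2-c_0\theta$, so that

$$\dot X_n=\vartheta_n\dot X_{n-1}+X_{n-1},\qquad Y_n=2X_n\dot X_n-c_0.$$

Minkowski's inequality gives (A1) for every $p$ and (A2) with $\gamma=1$. The function $\overline J(\theta)=(1-\theta^2)^{-1}-c_0\theta$ is strongly convex. Any $\theta^0\in(0,1)$ is its interior minimizer for suitable $c_0$ and $D$.

Put $\varrho_k=\theta^k/(1-\theta^2)$. Differentiating the stationary expression $X_0^2=\sum_{i,j\ge0}\theta^{i+j}U_{-i}U_{-j}$ and applying (2.3) termwise, we find

$$d=\dot\varrho_0(U_0^2-1)+2\sum_{k\ge1}\dot\varrho_kU_0U_{-k},\qquad \psi=\dot\varrho_0(U_0^2-1).$$

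Since $\dot\varrho_k\ge\theta^k\dot\varrho_0>0$,

$$\frac{S^*}{S^\circ}\ge\frac{1+(\theta^0)^2}{1-(\theta^0)^2}.$$

This exceeds $9$ at $\theta^0=0.9$ and tends to infinity as $\theta^0\to1$.

## 3 The Swapping Rule for a Known Budget

Let $N$ be even and $0<\omega\le\log N$. Let $\ell$ be the largest level with $m:=m_\ell\le\omega^{1/4}$. If there is none, the rule makes no swap. Put

$$\epsilon=\frac{\omega}{\sqrt N}<\frac34,\qquad \kappa=\frac{\sqrt\omega}{2qN}.$$

**Rule $\mathcal S(N,\omega)$.** For $k=1,\dots,N/2$, let $K(w)$ be the number of occurrences of the word $w$, at any position, in the output $V_1,\dots,V_{2k-2}$.

1. Read $U_{2k-1}$ and $U_{2k}$. Let $w$ be the last word of $(V_1,\dots,V_{2k-2},U_{2k-1},U_{2k})$.
2. Choose $j$ uniformly in $\{1,\dots,q\}$. Exchange the $j$th components of the two new inputs with probability

$$\min\Big\{\epsilon,\ \frac{\sqrt\omega}{N}\big(K(w)-K(\tau_jw)\big)^+\Big\}.\tag{3.1}$$

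3. Output the resulting pair as $(V_{2k-1},V_{2k})$.

No swap is made while $2k-2<\ell$. The rule stores at most $\omega^{1/4}$ counters and accesses a bounded number of them per input. It makes at most $\omega\sqrt N/2$ swaps on average.

For the analysis, set $V_n=U_n$ for $n\le0$, and $\mathcal G_k=\sigma(V_n,\ n\le2k)$. Let $A$ be the $m$-vector of the functions (2.11) at level $\ell$, and put

$$b=\widehat A,\qquad \Sigma=\mathsf E[bb'],\qquad R_k=\sum_{n=\ell}^{2k}A_n(V).$$

Then $|A|\le\sqrt{2q}$ and $|b|\le3\sqrt{2q}$. The entry $R_k(w,j)$ equals $K(w)-K(\tau_jw)$ after $k$ pairs.

An output pair comes either from the same input pair, unswapped, or from its image under some $\tau_j$, swapped. Since $R_{k-1}(\tau_jw,j)=-R_{k-1}(w,j)$, its density with respect to $P\otimes P$, given $\mathcal G_{k-1}$, is exactly

$$1-\frac1q\sum_{j=1}^q\Big[\frac{\sqrt\omega}{N}R_{k-1}(W_{2k},j)\Big]_\epsilon\ \in[1-\epsilon,1+\epsilon].\tag{3.2}$$

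Here $[\cdot]_\epsilon$ denotes truncation to $[-\epsilon,\epsilon]$, and $W_{2k}$ is the word ending with the output pair. If $|R_{k-1}|\le\sqrt{\omega N}$, the truncation is inactive and the density is

$$1-\kappa R_{k-1}'A_{2k}.\tag{3.3}$$

Throughout this section $r=\lfloor N^{1/8}\rfloor$, and $e^{[r]}$ is the conditional expectation of $e$ given the last $r$ inputs.

**Theorem 3.1** *Let $F_N$ be Borel functions of $N$ inputs. Let $e\in\mathcal H$ have projection $\varphi$ on $\mathcal H_1$, and suppose that, for some $\delta_N\to0$,*

$$\Pr\Big\{\Big|F_N(U)-\frac1{\sqrt N}\sum_{n=1}^Ne_n\Big|>\delta_N\Big\}\le\delta_N,\qquad \|e-e^{[r]}\|\le\delta_N.\tag{3.4}$$

*Let $V$ be the output of $\mathcal S(N,\omega_N)$, where $\omega_N\le\log N$, $\omega_N\to\infty$ and $\delta_N\exp(\omega_N^2)\to0$. Then*

$$F_N(V)=\frac1{\sqrt N}\sum_{n=1}^N\varphi(U_n)+o_P(1).$$

**Remark 3.1** Every expansion $F_N(U)=N^{-1/2}\sum e_n+o_P(1)$ satisfies (3.4) for some $\delta_N\to0$. Nothing else about the procedure $F_N$ is used. Any one sequence $\omega_N\to\infty$ with $\omega_N=o(\sqrt{\log N})$ serves all procedures and all input laws for which $\delta_N$ decays like some power of $N$.

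The proof rests on two lemmas. The first shows that the rule damps the directions that it monitors and leaves the others under control.

**Lemma 3.1** *There are $C$ and $N_0$, depending only on $q$, with the following property. If $N\ge N_0$ and the level $\ell$ exists, then for every $e\in\mathcal H$ of memory $r$, every $\beta\in\mathbb R^m$ and every $n\le N$,*

$$\frac1{\sqrt N}\,\mathsf E\Big|\sum_{i=1}^ne_i(V)\Big|\le C\Big(\|e-\beta'b\|+\frac{|\beta|}{\omega^{1/4}}+\frac{\|e\|}{\omega}\Big).\tag{3.5}$$

**Proof.** We have $2\le\ell\le m\le\omega\le\log N$. Take $N_0$ large enough that $\ell\le r$ and $\kappa\,\mathsf E|b|^2\le1$.

By (3.2), any $s$ consecutive outputs have a joint density at most $(1+\epsilon)^s$. For large $N$ this is at most $2$ when $s\le4N^{1/4}$. We refer to this as the *window bound*.

(i). *Decomposition.* Define the following quantities, both linear in $e$:

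$$X_k(e)=e_{2k-1}(V)+e_{2k}(V),\qquad \widetilde X_k(e)=X_k(e)-\mathsf E[X_k(e)|\mathcal G_{k-1}].$$

The integral of $X_k(e)$ over the $k$th pair with respect to $P\otimes P$ is zero. By (3.2) and the window bound, the conditional mean of $X_k(e)$ has second moment at most $4\epsilon^2\|e\|^2$. Thus, for $t\le N/2$,

$$\mathsf E\widetilde X_k(e)^2\le4\|e\|^2,\qquad \mathsf E\Big(\sum_{k\le t}X_k(e)\Big)^2\le9\omega^2N\|e\|^2.\tag{3.6}$$

Let $\Gamma_k$ be the integral of $A_{2k}(V)X_k(e)$ over the $k$th pair with respect to $P\otimes P$, minus $\langle b,e\rangle$. It is a fixed function of the preceding $r$ outputs. Under the i.i.d. law this function is centered, by (2.12), and has norm at most $C\|e\|$.

Let $\sigma$ be the first $k$ with $|R_k|>\sqrt{\omega N}$, or $N/2$ if there is none. By (3.3), for $t\le\sigma$,

$$\sum_{k\le t}X_k(e)=\sum_{k\le t}\widetilde X_k(e)-\kappa\langle b,e\rangle'\sum_{k\le t}R_{k-1}-\rho_t(e),\qquad \rho_t(e)=\kappa\sum_{k\le t}R_{k-1}'\Gamma_k.\tag{3.7}$$

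(ii). *The remainder.* Divide $\{1,\dots,N/2\}$ into consecutive blocks $B$ of length $h=\lceil N^{1/4}\rceil$, the last possibly shorter. Within a block, $R_{k-1}$ changes by at most $Ch$. Also $\kappa|R_{k-1}|\le\epsilon$ for $k\le\sigma$.

Replace $R_{k-1}$ by its value at the first index of the block, and use the Cauchy–Schwarz inequality on the block containing $t$. This gives

$$\max_{t\le\sigma}|\rho_t(e)|\le\epsilon\sum_B\Big|\sum_{k\in B}\Gamma_k\Big|+\epsilon\Big(h\sum_{k\le N/2}|\Gamma_k|^2\Big)^{1/2}+C\kappa h\sum_{k\le N/2}|\Gamma_k|.$$

Under the i.i.d. law the $\Gamma_k$ are centered and $r$-dependent. By the window bound, each block sum has second moment at most $Chr\|e\|^2$. Therefore

$$\mathsf E\max_{t\le\sigma}|\rho_t(e)|\le C\|e\|\Big(\omega\sqrt{Nr/h}+\omega\sqrt h+\sqrt\omega\,h\Big)\le C\omega N^{7/16}\|e\|.\tag{3.8}$$

(iii). *The truncation is rarely active.* Suppose that $y_0=0$ and $y_t+\kappa\Sigma\sum_{k\le t}y_{k-1}=z_t$. In an orthonormal eigenbasis of $\kappa\Sigma$, a coordinate with eigenvalue $\alpha\in[0,1]$ satisfies

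$$y_t^{(i)}=z_t^{(i)}-\alpha\sum_{k<t}(1-\alpha)^{t-1-k}z_k^{(i)}.$$

Consequently,

$$|y_t|\le2\sqrt m\,\max_{k\le t}\max_i|z_k^{(i)}|.\tag{3.9}$$

Define $\widetilde R_0=0$ and $\widetilde R_t=(I-\kappa\Sigma)\widetilde R_{t-1}+\widetilde X_t(b)$ for all $t\le N/2$. By (2.3), $|R_t-\sum_{k\le t}X_k(b)|\le C\ell$. Apply (3.7) and (3.8) to the $m$ components of $b$, and then (3.9) to $R-\widetilde R$. We obtain

$$\mathsf E\max_{t\le\sigma}|R_t-\widetilde R_t|\le Cm^{3/2}\omega N^{7/16}\le C\omega^2N^{7/16}.\tag{3.10}$$

The martingale $\sum_{k\le t}\widetilde X_k(b)$ has bounded increments. By (3.9) and the maximal Azuma–Hoeffding inequality,

$$\Pr\Big\{\max_t|\widetilde R_t|>\tfrac12\sqrt{\omega N}\Big\}\le2m\exp(-c\omega/m).$$

Combine this with (3.10) and Markov's inequality. Since $m\le\omega^{1/4}$ and $\omega\le\log N$, we get

$$\Pr\{\sigma<N/2\}\le C\omega^{-4}.\tag{3.11}$$

(iv). *Solving the linear system.* Define an operator on $\mathcal H$ by

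$$Te=e-\kappa\langle b,e\rangle'b.$$

It is self-adjoint with spectrum in $[0,1]$, and it preserves memory $r$. We have $T^s(\beta'b)=\beta'(I-\kappa\Sigma)^sb$, and hence

$$T^se=e-\kappa\sum_{i=0}^{s-1}\langle b,e\rangle'(I-\kappa\Sigma)^ib.$$

Substituting $\widetilde R_k=\sum_{i\le k}(I-\kappa\Sigma)^{k-i}\widetilde X_i(b)$ therefore gives the identity

$$\sum_{k\le t}\widetilde X_k(e)-\kappa\langle b,e\rangle'\sum_{k\le t}\widetilde R_{k-1}=\sum_{k\le t}\widetilde X_k(T^{t-k}e).\tag{3.12}$$

For fixed $t$, the terms on the right are martingale differences. By (3.6), their sum has second moment at most

$$4\sum_{s<t}\|T^se\|^2\le8t\|e-\beta'b\|^2+8\sum_{s\ge0}\beta'(I-\kappa\Sigma)^{2s}\Sigma\beta\le4N\|e-\beta'b\|^2+\frac{8|\beta|^2}{\kappa}.$$

As $1/\kappa=2qN/\sqrt\omega$, this accounts for the first two terms of (3.5).

On $\{\sigma=N/2\}$, the sum $\sum_{k\le t}X_k(e)$ differs from (3.12) by at most

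$$\max_{s\le\sigma}|\rho_s(e)|+C\sqrt\omega\,\|e\|\max_{s\le\sigma}|R_s-\widetilde R_s|.$$

The mean of this quantity is at most $C\omega^3N^{7/16}\|e\|\le C\sqrt N\|e\|/\omega$. The event $\{\sigma<N/2\}$ contributes at most $C\sqrt N\|e\|/\omega$, by (3.6), (3.11) and the Cauchy–Schwarz inequality. This proves (3.5) for $n=2t$. An odd $n$ adds one term, whose mean absolute value is at most $2\|e\|$. □

**Lemma 3.2** *Let $V$ be the output of $\mathcal S(N,\omega_N)$, where $\omega_N\le\log N$ and $\omega_N\to\infty$. Suppose that $e^N\in\mathcal H$ has memory $r$ and $\|e^N-e\|\to0$. If $\varphi$ is the projection of $e$ on $\mathcal H_1$, then*

$$\max_{n\le N}\mathsf E\Big|\sum_{i=1}^n\big(e_i^N(V)-\varphi(U_i)\big)\Big|=o(\sqrt N).$$

**Proof.** Fix $\eta>0$. By Lemma 2.1, $e-\varphi$ is within $\eta$ of a finite linear combination of the $\widehat A^{w,j}$. A function (2.11) of a lower level is the sum of the functions of level $\ell$ whose words refine and extend its word.

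For large $N$, the fixed combination can thus be written as $\beta'b$, with entries of $\beta$ bounded independently of $N$. In particular, $|\beta|\le C_\eta\sqrt m\le C_\eta\omega_N^{1/8}$. Lemma 3.1, applied to $e^N-\varphi$, yields

$$\limsup_{N\to\infty}\ \max_{n\le N}\frac1{\sqrt N}\mathsf E\Big|\sum_{i=1}^n\big(e_i^N(V)-\varphi(V_i)\big)\Big|\le C\eta.$$

Since $\varphi$ is additive over the streams, its sum over a pair is unchanged by any swap. The partial sums of $\varphi(V_i)$ and $\varphi(U_i)$ therefore differ by $O(1)$ in $L^1$. Let $\eta\to0$. □

**Proof of Theorem 3.1:** Fix $\eta>0$, and let $B_N$ be the set of sequences $v$ such that

$$\Big|F_N(v)-N^{-1/2}\sum_{n=1}^Ne_n^{[r]}(v)\Big|>\eta.$$

Since $e-e^{[r]}\in\mathcal H$, (3.4) and Chebyshev's inequality give $\Pr\{U\in B_N\}\le C_\eta\delta_N$.

The density $\Lambda$ of $(V_n)_{n\le N}$ with respect to the i.i.d. law is the product of the factors (3.2). Under that law, each factor has conditional mean $1$ and conditional second moment at most $1+\epsilon^2$. Thus $\|\Lambda\|^2\le\exp(\omega_N^2/2)$, and

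$$\Pr\{V\in B_N\}^2\le C_\eta\delta_N\exp(\omega_N^2/2)\to0.$$

Lemma 3.2 with $e^N=e^{[r]}$ completes the proof. □

## 4 Asymptotic Efficiency of the PARMSR Algorithm with Swapping

We now dispense with knowledge of the budget. Fix a nondecreasing sequence $\omega_N\to\infty$ with $0<\omega_N\le\log N$ for $N\ge2$. Pass the first two inputs unchanged. For each $i\ge1$, apply $\mathcal S(2^i,\omega_{2^i})$, with fresh counters, to the *epoch* $U_{2^i+1},\dots,U_{2^{i+1}}$.

We call the resulting infinite sequence $V$ the *swapped stream*. Summing over epochs shows that the expected number of swaps among its first $N$ terms is at most $2\omega_N\sqrt N$. When $N$ is odd, these terms depend on $N+1$ inputs, which does not affect any limit.

**Theorem 4.1** *Assume (A1)–(A4). Fix $L\ge1$ and put $N=nL$.*

*(i) The algorithm driven by $U$ satisfies*

$$\mathsf E\Big|\sqrt N(\bar\theta_n-\theta^0)+\frac{M^{-1}}{\sqrt N}\sum_{i=1}^Nd_i\Big|=O(N^{-c}).$$

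*It is efficient for case (D), with limit law $\mathcal N(0,S^*)$.*

*(ii) The algorithm driven by the swapped stream satisfies*

$$\mathsf E\Big|\sqrt N(\bar\theta_n-\theta^0)+\frac{M^{-1}}{\sqrt N}\sum_{i=1}^N\psi(U_i)\Big|\to0.$$

*It is efficient for case (I), with limit law $\mathcal N(0,S^\circ)$.*

We first reduce the algorithm to a time average at the fixed parameter $\theta^0$. The summation by parts at the end is the usual one for averaged iterates [15]. The other steps must allow for the dependence created by the swaps.

**Lemma 4.1** *Assume (A1)–(A4), and let $V$ be $(\epsilon_i)$-close with $\epsilon_i\le Ci^{-1/2}\log(i+1)$. Then the bounds of (A1) hold for $V$ with a larger constant, and the algorithm driven by $V$ satisfies*

$$\mathsf E\Big|NM(\bar\theta_n-\theta^0)+\sum_{i=1}^NY_i(\theta^0;V)\Big|\le CN^{1/2-c}.$$

**Proof.** Replacing finitely many of the conditional densities of $V$ by $1$ produces an $\epsilon^*$-close sequence. A constant multiple of its law dominates that of $V$. This proves the first assertion.

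For the second, it suffices to consider large $k$, since the other indices contribute $O(1)$. Put

$$x_k=\theta_k-\theta^0,\qquad \eta=1/p<1/8,\qquad k_-=k-\lceil k^\eta\rceil,\qquad s_k=k^{\eta-1/2}\log k.$$

Let $\mathsf E_k$ denote conditional expectation given $V_1,\dots,V_{k_-L}$. These inputs determine $\theta_{k_-}$.

(i). *Freezing the parameter.* Let

$$G_k(\theta)=\frac1L\sum_{i=kL+1}^{(k+1)L}Y_{i,\,i-k_-L}(\theta;V).$$

The $O(k^\eta)$ inputs involved have conditional joint density $1+O(s_k)$. Under the i.i.d. law, $G_k(\theta)$ has mean $f(\theta)+O(1/k)$, by (A1). Hence

$$\mathsf E_kG_k(\theta_{k_-})=f(\theta_{k_-})+O(s_k).\tag{4.1}$$

By (A1), the displacement $\Delta_k=\max_{k_-\le i\le k}|\theta_i-\theta_{k_-}|$ has $L^p$ norm at most $Ck^{\eta-\nu}$. Thus $\Pr\{\Delta_k>k^{3\eta-\nu}\}\le Ck^{-2}$. Use the Cauchy–Schwarz inequality on this event, and (A1) and (A2) on its complement. This gives

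$$|f_{k+1}-G_k(\theta_{k_-})|\le\Omega_k+\rho_k,\qquad \mathsf E_k\Omega_k\le Ck^{-\lambda},\qquad \mathsf E\rho_k\le C/k,\tag{4.2}$$

for some nonnegative variables $\Omega_k$ and $\rho_k$.

(ii). *Mean square error.* The $x_k$ are bounded and $k^{-\lambda}\le s_k$. By (4.1), (4.2), (A3) and the bound on $\Delta_k$,

$$\mathsf E[x_k'f_{k+1}]\ge\mu\,\mathsf E|x_{k_-}|^2-Cs_k\mathsf E|x_{k_-}|-Ck^{\eta-\nu}\ge\frac\mu2\mathsf E|x_k|^2-Ck^{\eta-\nu}.$$

The last step uses $s_k^2\le Ck^{\eta-\nu}$, which follows from $\nu+\eta<1$. As the projection is nonexpansive,

$$\mathsf E|x_{k+1}|^2\le(1-\mu a_k)\mathsf E|x_k|^2+Ca_kk^{\eta-\nu}.$$

Since $\nu<1$, induction yields

$$\mathsf E|x_k|^2\le Ck^{\eta-\nu},\qquad\text{and hence}\qquad \mathsf E|x_k|^\gamma\le Ck^{-1/4}.\tag{4.3}$$

(iii). *Linearization.* Let $\chi_k=G_k(\theta_{k_-})-G_k(\theta^0)$ and $\widetilde\chi_k=\chi_k-\mathsf E_k\chi_k$. By (A2) and the density bound of step (i),

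$$\mathsf E_k\chi_k=f(\theta_{k_-})+O\big(1/k+s_k|x_{k_-}|^\gamma\big),\qquad \mathsf E_k|\chi_k|^2\le C|x_{k_-}|^\gamma.$$

The variable $\widetilde\chi_k$ is orthogonal to $\widetilde\chi_i$ for $i<k_-$. Therefore, by (4.3),

$$\mathsf E\Big|\sum_{k<n}\widetilde\chi_k\Big|^2\le Cn^{\eta+3/4}\le Cn^{7/8}.\tag{4.4}$$

Let $f^0_{k+1}$ be the average of $Y_i(\theta^0;V)$ over $kL<i\le(k+1)L$. It differs from $G_k(\theta^0)$ by $O(1/k)$ in $L^1$. Combining these estimates with (4.2), (4.3) and (A3), and using $\nu-\eta\ge\lambda$, we get

$$f_{k+1}=f^0_{k+1}+Mx_k+\widetilde\chi_k+\iota_k,\qquad \mathsf E|\iota_k|\le C(k^{-\lambda}+k^{-5/8}).\tag{4.5}$$

(iv). *Summation.* Write $f_{k+1}=(x_k-x_{k+1})/a_k+\pi_k$, where $\pi_k$ is due to the projection. Then $|\pi_k|\le|f_{k+1}|$. Moreover, $\pi_k=0$ unless $|x_k-a_kf_{k+1}|$ exceeds the distance from $\theta^0$ to the boundary of $D$. By (4.3) and Hölder's inequality,

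$$\mathsf E|\pi_k|\le Ck^{-(\nu-\eta)(1-\eta)}\le Ck^{-\lambda}.$$

Summation by parts and (4.3) give

$$\mathsf E\Big|\sum_{k<n}\frac{x_k-x_{k+1}}{a_k}\Big|\le Cn^{(\nu+\eta)/2}.$$

Now sum (4.5) over $k<n$ and multiply by $L$. By (4.4) and (A4), all the error terms are $O(n^{1/2-c})$ in $L^1$. □

**Proof of Theorem 4.1:**

(i). By (A1) and (2.3), $\sum_{i\le N}(Y_i(\theta^0;U)-d_i)$ is bounded in $L^2$. Apply Lemma 4.1 with $V=U$.

(ii). By (3.2), the conditional density of a single output lies between $(1-\epsilon)/(1+\epsilon)$ and its reciprocal, where $\epsilon<3/4$ is the value for the current epoch. It is thus within $8\epsilon$ of $1$, and Lemma 4.1 applies. It remains to prove that

$$\mathsf E\Big|\sum_{i=1}^N\big(Y_i(\theta^0;V)-\psi(U_i)\big)\Big|=o(\sqrt N).\tag{4.6}$$

Consider the epoch of length $2^j$ and put $r=\lfloor2^{j/8}\rfloor$. Any $r+1$ consecutive outputs ending in this epoch have a joint density bounded uniformly in $j$. In a sum over an initial segment of the epoch, we make three replacements.

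- Replace $Y_i(\theta^0;V)$ by $y_i^r(V)$. By (A1), the total error in $L^1$ is at most $C2^jr^{-p}=O(1)$.
- Replace $y_i^r(V)$ by $d_i^r(V)$. By (2.3), this leaves two boundary terms, each $O(r)$ in $L^1$.
- Replace the outputs that precede the epoch by independent inputs with law $P$. Only the first $r$ terms change, so the error is $O(r)$ in $L^1$.

We are now in the setting of Lemma 3.2, and $d^r\to d$ by (2.5). Hence every initial segment of the epoch contributes $o(2^{j/2})$ to the left side of (4.6), uniformly in its length. Summing over the epochs with $2^j<N$ proves (4.6).

In both parts, efficiency and the limit law follow from Theorem 2.1. □

Tang, L'Ecuyer and Chen found that the limit does not depend on the update period. After swapping, it does not depend on the gradient estimator either.

**Corollary 4.1** *Consider two algorithms satisfying (A1)–(A4), possibly with different gradient estimators, step-sizes and periods. Suppose that they have the same mean gradient $f^{t\phi}$ for every bounded $\phi\in\mathcal H_1$ and all small $t\ge0$. When they are driven by the swapped stream, their averaged iterates at a common budget $N$ differ by $o_P(N^{-1/2})$.*

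**Proof.** They share $\theta^0$. By (2.7), they share $M^{-1}\langle d,\phi\rangle$ for all bounded $\phi\in\mathcal H_1$, and hence $M^{-1}\psi$. Apply Theorem 4.1(ii). □

## 5 A Lower Bound on the Number of Altered Inputs

The factor $\omega_N$ in the number of swaps may grow arbitrarily slowly. We show that it cannot be bounded, even if we allow off-line procedures that know $P$ and replace inputs by arbitrary values.

**Theorem 5.1** *Let $q=1$ and let $P$ be uniform on $[0,1]$. For each $N$, let $V^N=(V_1^N,\dots,V_N^N)$ be any random sequence defined jointly with $U$, and let*

$$H_N=\#\{n\le N:\ V_n^N\ne U_n\}.$$

*Suppose that every algorithm with $L=1$ satisfying (A1)–(A4) has the limit law $\mathcal N(0,S^\circ)$ when driven by $V^N$. Then $H_N/\sqrt N\to\infty$ in probability.*

**Proof.** Divide $[0,1]$ into $m$ equal intervals. Let $\chi_i$ equal $1$ and $-1$ on the two halves of the $i$th interval, and $0$ elsewhere. Let $\chi$ be the analogous function for $[0,1]$ itself. Put $h^i(u,v)=\chi_i(u)\chi(v)$, so that $\sum_i|h^i|\le1$.

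For each $i$, consider the gradient estimates

$$Y_1=\vartheta_1,\qquad Y_n=\vartheta_n-h^i(v_{n-1},v_n)\quad(n\ge2).$$

They are the PA estimates for the cost $\frac12(\theta-h^i)^2$. Take $D=[-1,1]$, $\theta_0=0$ and $a_k=(k+1)^{-3/4}$. Conditions (A1)–(A4) hold, with $\theta^0=0$, $M=1$, $d=-h^i$ and $\psi=0$.

Denote the averaged iterate by $\bar\theta_N^i(v)$. By hypothesis, $\sqrt N\bar\theta_N^i(V^N)\to0$ in probability. The $h^i$ are orthogonal elements of $\mathcal H$ with $\|h^i\|^2=1/m$. By Theorem 4.1(i), the vector $(\sqrt N\bar\theta_N^i(U))_{i\le m}$ converges in law to $m^{-1/2}(G_1,\dots,G_m)$, with independent standard normal $G_i$.

The projection is never active, so

$$N\bar\theta_N^i(v)=\sum_{k=1}^{N-1}w_{k,N}\,h^i(v_k,v_{k+1}),\qquad w_{k,N}=a_k\sum_{n=k+1}^N\ \prod_{j=k+1}^{n-1}(1-a_j).$$

The weights are bounded by an absolute constant $\bar w$. Indeed, the terms with $n\le2k+2$ contribute at most $a_k/a_{2k+2}$, and each later term is at most $\exp(-cn^{1/4})$.

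Changing one input affects at most two values of $k$. Therefore

$$\sum_{i=1}^m\sqrt N\,\big|\bar\theta_N^i(V^N)-\bar\theta_N^i(U)\big|\le\frac{4\bar wH_N}{\sqrt N}.$$

It follows that, for every $x>0$,

$$\liminf_{N\to\infty}\Pr\{H_N>x\sqrt N\}\ge\Pr\Big\{m^{-1/2}\sum_{i=1}^m|G_i|>4\bar wx\Big\}.$$

The right side tends to $1$ as $m\to\infty$. □

Our results are asymptotic. The level $\ell$ grows very slowly with $N$, so the approach to $S^\circ$ may be slow, and we make no claim about moderate budgets. The inputs must be observable, and an optimizer on the boundary of $D$ is not covered. If the inputs of a physical system cannot be reordered, the recursion (2.1) has to be run on the recorded trace.

Finally, the bound on the number of swaps holds for every input sequence. If the inputs are in fact dependent, the frequency of any fixed pattern changes by only $O(\omega_N/\sqrt N)$ on average. The rule therefore preserves serial dependence that resampling would erase.

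## References

[1] R. ALWEISS, Y. P. LIU, AND M. SAWHNEY, *Discrepancy minimization via a self-balancing walk*, Proc. 53rd ACM Symposium on Theory of Computing, 2021.

[2] J. M. CALVIN AND M. K. NAKAYAMA, *Using permutations in regenerative simulations to reduce variance*, ACM Trans. Model. Comput. Simul., 8 (1998), pp. 153–193.

[3] E. CHE, J. DONG, AND X. T. TONG, *Stochastic gradient descent with adaptive data*, arXiv:2410.01195.

[4] E. K. P. CHONG AND P. J. RAMADGE, *Stochastic optimization of regenerative systems using infinitesimal perturbation analysis*, IEEE Trans. Automat. Control, 39 (1994), pp. 1400–1410.

[5] B. EFRON, *Forcing a sequential experiment to be balanced*, Biometrika, 58 (1971), pp. 403–417.

[6] L. FAN AND P. W. GLYNN, *Statistical inference for Markov chains with known structure*, arXiv:2612.43484.

[7] P. GLASSERMAN, *Gradient Estimation via Perturbation Analysis*, Kluwer, Boston, 1991.

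[8] M. I. GORDIN, *The central limit theorem for stationary processes*, Soviet Math. Dokl., 10 (1969), pp. 1174–1176.

[9] P. E. GREENWOOD AND W. WEFELMEYER, *Efficiency of empirical estimators for Markov chains*, Ann. Statist., 23 (1995), pp. 132–143.

[10] P. HALL AND C. C. HEYDE, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[11] J. HU, V. DOSHI, AND D. Y. EUN, *Accelerating distributed stochastic optimization via self-repellent random walks*, International Conference on Learning Representations, 2024.

[12] X. LI, J. LIANG, X. CHEN, AND Z. ZHANG, *Convergence and inference of stream SGD, with applications to queueing systems and inventory control*, arXiv:2309.09545.

[13] Y. LU, W. GUO, AND C. DE SA, *GraB: Finding provably better data permutations than random reshuffling*, Advances in Neural Information Processing Systems, 35, 2022.

[14] S. M. PITTS, *Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue*, Ann. Statist., 22 (1994), pp. 1428–1446.

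[15] B. T. POLYAK AND A. B. JUDITSKY, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim., 30 (1992), pp. 838–855.

[16] A. SCHICK AND W. WEFELMEYER, *Estimating invariant laws of linear processes by U-statistics*, Ann. Statist., 32 (2004), pp. 603–632.

[17] R. SURI AND Y. T. LEUNG, *Single run optimization of discrete event simulations: An empirical study using the M/M/1 queue*, IIE Transactions, 21 (1989), pp. 35–49.

[18] Q. Y. TANG, P. L'ECUYER, AND H. F. CHEN, *Asymptotic efficiency of perturbation analysis based stochastic approximation with averaging*, Les Cahiers du GERAD, G–97–36, 1997.

[19] A. W. VAN DER VAART AND J. A. WELLNER, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
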